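\documentclass[a4paper,10pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newenvironment{proof}[1][Proof]{\par\medskip\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}

\DeclareMathOperator{\eco}{eco}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Sig}{\mathbf{\Sigma}^{1}_{2}}
\newcommand{\Del}{\mathbf{\Delta}^{1}_{2}}
\newcommand{\MS}{\textup{(M$\Sigma$)}}
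\newcommand{\MD}{\textup{(M$\Delta$)}}

\begin{document}

\title{Conditionally Evenly Convex Sets and Their Sections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that the selections of a Borel random set form a conditionally evenly
convex set. Is the random set evenly convex in almost every scenario? For a
separable Banach space paired with its dual we prove that it is. For
$(L^{\infty},L^{1})$, and for the dual of any nonreflexive separable Banach
space paired with that space, a positive answer is equivalent to the Lebesgue
measurability of all $\Sig$ sets, and is therefore independent of ZFC. The same
dichotomy governs the dual representation of quasi-convex maps with a Borel
kernel. The positive half rests on a Borel separation theorem, which also shows
that Borel strategies suffice for the quasi-sure super-replication of upper
semianalytic claims in the model of Bouchard and Nutz.
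\end{abstract}

\section{Introduction}

Fenchel \cite{Fe52} called a set \emph{evenly convex} when each point outside it
lies on a closed hyperplane that leaves the whole set strictly on one side. These
sets mark the exact range of quasiconvex duality: a function has a dual
representation of Penot--Volle type precisely when its lower level sets are
evenly convex (see \cite{PV,CMMM}). With dynamic risk measures in view,
Frittelli and Maggis \cite{FM} introduced \emph{conditionally evenly convex}
sets, for which scalars are replaced by random variables measurable with respect
to a sigma algebra $\mathcal{G}$. They obtained a bipolar theorem and a
conditional Penot--Volle representation, and in \cite{FM2} a complete duality on
the modules $L^{p}_{\mathcal{G}}(\mathcal{F})$.

\bigskip

A conditional property is meant to describe what an agent faces once the
information in $\mathcal{G}$ is revealed. One therefore expects it to amount to
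the static property in almost every scenario. For closed convex sets in a
separable Banach space this is classical \cite{HU}, and countably many half
spaces carry all the information. No such reduction is available for evenly
convex sets: an open disc together with an arbitrary subset of its boundary is
evenly convex. In this paper we determine when the conditional and the
scenario-wise notions agree.

We consider sets and maps with a Borel graph over a standard Borel space of
scenarios, and the \emph{standard} dual pairs $(E,E')$ of Definition
\ref{standard}, in which one of the two Banach spaces is separable. The
scenario-wise property always implies the conditional one. For the converse,
Theorem \ref{main} in Section \ref{set} gives a dichotomy.

\begin{itemize}
\item If $E'$ is the whole norm dual of $E$, as for $(L^{p},L^{q})$ with
$1\leq p<\infty$, the converse holds.

\item For every other standard pair, and in particular for $(L^{\infty},L^{1})$,
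the converse is equivalent to the Lebesgue measurability of all $\Sig$ sets.
Hence ZFC, if consistent, neither proves nor refutes it. In G\"odel's
constructible universe there is even a conditionally evenly convex set
\emph{none} of whose sections is evenly convex.
\end{itemize}

In Section \ref{map} we state the same dichotomy for the Penot--Volle
representation, both as a supremum and as a maximum (Theorem \ref{maps}). On
$L^{\infty}$ the counterexamples can be chosen to be real valued, monotone,
normalized and quasiconvex. For the maximum they can in addition have the Fatou
property, so the undecidability reaches the usual class of quasiconvex risk
measures.

\bigskip

The positive half comes from a result in which no probability appears. If a
system of strict linear inequalities in the dual of a separable Banach space is
indexed by an analytic set, and can be solved for every value of a parameter,
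then it has a solution that is Borel in the parameter (Theorem \ref{systems}).
In Section \ref{free} we use it to characterize, in ZFC, the standard pairs that
admit Borel separating functionals and those in which even convexity can be
tested on sequences. We also apply it to the nondominated market of Bouchard and
Nutz \cite{BN}: the universally measurable super-replicating strategies of their
theory can be replaced by Borel ones with the same initial capital (Theorem
\ref{hedge}).

\bigskip

Let us place these results in the literature. Avil\'es and Zapata \cite{AZ}
showed that classical theorems have conditional versions through Boolean-valued
models. That principle concerns a generic scenario added to the universe, and
leaves open whether a property holds in the actual scenarios. Measurability at
the second projective level arises for values of games in the work of Prikry and
Sudderth \cite{PS}, and projective determinacy is used as a hypothesis in robust
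finance in \cite{BCI}. Bartl \cite{Ba} represents convex conditional
expectations without a reference probability, under monotone continuity
assumptions. The closest work to Theorem \ref{systems} that we know is Clerico's
Borel selection of dominating hyperplanes \cite{Cl}; here we need, and prove, the
case of strict inequalities in infinite dimension. Daniilidis and
Mart\'{\i}nez-Legaz \cite{DM} gave an intrinsic criterion for even convexity in
separable Banach spaces. Two devices in our proofs are borrowed. Averaging a
dense sequence to obtain strict inequalities is used by Michael \cite{Mi} and is
familiar from the Kreps--Yan theorem. Coding trees into the support structure of
a convex set follows the idea of Kaufman \cite{Ka} and Kurka \cite{Ku}, who
studied norm attaining functionals.

\section{On Conditionally Evenly Convex sets and their sections}
\label{set}

Throughout, $(\Omega,\mathcal{G})$ is a standard Borel space and $\PP$ is a
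probability on it. A set is \emph{null} if it is contained in a Borel set of
probability zero, and ``almost every'' refers to the complement of a null set.
Sections of a subset $A$ of a product are written $A_{\omega}$. The facts of
descriptive set theory that we use are stated in the Appendix as (D1)--(D7).

\begin{definition}[Standard pair]
\label{standard}
Let $E$ be a real Banach space and let $E'$ be a norm closed subspace of the dual
$E^{\ast}$ that separates the points of $E$. The pair $(E,E')$ is \emph{standard}
in each of the following cases:
\begin{description}
\item[(A)] $E$ is separable and $E'$ is a weak$^{\ast}$ Borel subset of $E^{\ast}$;
\item[(B)] $E'$ is separable and $E$ is its dual.
\end{description}
\end{definition}

The space assumed separable carries its norm Borel sets, and the other one its
weak$^{\ast}$ Borel sets. Both are standard Borel spaces, and the vector
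operations, the norms and the pairing $\langle x,z\rangle=z(x)$ are Borel. Each
of the topologies $\sigma(E,E')$ and $\sigma(E',E)$ has a countable Borel
\emph{network}, that is, a countable family of Borel sets of which every open set
is a union. On the separable side take a countable base of the norm topology. On
the other side take countable bases of the weak$^{\ast}$ topology of the balls of
integer radius. If $E'=E^{\ast}$ in case (B), then $E$ is reflexive and
separable, and we are also in case (A) with the same Borel sets.

We write $L^{0}(E)$ and $L^{0}(E')$ for the modules of Borel maps from $\Omega$
into $E$ and $E'$, modulo null sets. With the pointwise pairing they form a dual
pair in the sense of \cite{FM}.

\begin{example}
Let $L^{p}=L^{p}[0,1]$, $1\leq p\leq\infty$, and let $q$ be the conjugate
exponent. The pair $(L^{p},L^{q})$ is standard, and $E'=E^{\ast}$ exactly when
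$p<\infty$. If $\mathcal{F}$ is the product sigma algebra of $\Omega\times[0,1]$,
with the product of $\PP$ and Lebesgue measure, then
$L^{0}(L^{p})=L^{p}_{\mathcal{G}}(\mathcal{F})$ and the pairing is
$\mathbb{E}[XZ\mid\mathcal{G}]$. Another standard pair with $E'\neq E^{\ast}$
consists of $C([-\infty,\infty])$ and the finite signed measures on $\R$.
\end{example}

We say that $z$ \emph{separates} $x$ from $A\subseteq E$ if
\begin{equation*}
\langle\xi,z\rangle<\langle x,z\rangle\quad\text{for all }\xi\in A .
\end{equation*}
The evenly convex hull $\eco A$ is the set of points that no $z\in E'$ separates
from $A$; in particular $\eco\varnothing=\varnothing$. The set $A$ is
\emph{evenly convex} if $\eco A=A$.

Next we recall the conditional notion. Let $\mathcal{C}\subseteq L^{0}(E)$ be
nonempty and stable under pasting along countable partitions in $\mathcal{G}$.
Let $D_{\mathcal{C}}$ be the complement of the largest $G\in\mathcal{G}$ with
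$\mathcal{C}\one_{G}=L^{0}(E)\one_{G}$. An element $X$ is \emph{outside}
$\mathcal{C}$ if it agrees with no member of $\mathcal{C}$ on a subset of
$D_{\mathcal{C}}$ of positive probability.

\begin{definition}
The set $\mathcal{C}$ is \emph{conditionally evenly convex} if to each $X$ outside
$\mathcal{C}$ there corresponds $Z\in L^{0}(E')$ with
$\langle\xi,Z\rangle<\langle X,Z\rangle$ a.s.\ on $D_{\mathcal{C}}$, for every
$\xi\in\mathcal{C}$.
\end{definition}

This is Definition 5 of \cite{FM2}; its equivalence with the description by half
spaces is stated in \cite[Section 2]{FM}. A \emph{Borel random set} is a Borel
set $C\subseteq\Omega\times E$ with nonempty sections. Its selections form the set
\begin{equation*}
L^{0}(C):=\{X\in L^{0}(E)\mid X(\omega)\in C_{\omega}\text{ for a.e. }\omega\},
\end{equation*}
which is stable under pasting, and nonempty by (D2).

A set is $\Sig$ if it is the projection of a coanalytic set, and $\Del$ if both it
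and its complement are $\Sig$. Consider the statements
\begin{description}
\item[(M$\Sigma$)] every $\Sig$ subset of $[0,1]$ is Lebesgue measurable;
\item[(M$\Delta$)] every $\Del$ subset of $[0,1]$ is Lebesgue measurable.
\end{description}
Both fail in the constructible universe \cite[Chapter 25]{Je}, and both follow
from Martin's axiom with the negation of the continuum hypothesis \cite{MS}. So
both are independent of ZFC, provided ZFC is consistent.

Here is our main result. All proofs are collected in Section \ref{proof}.

\begin{theorem}
\label{main}
Let $(E,E')$ be a standard pair and let $C$ denote a Borel random set.
\begin{enumerate}
\item If almost every section of $C$ is evenly convex, then $L^{0}(C)$ is
conditionally evenly convex.
\item If $E'=E^{\ast}$, the converse of item 1 holds.
\item If $E'\neq E^{\ast}$, the converse of item 1 holds for all
$(\Omega,\mathcal{G},\PP)$ and $C$ if and only if \MS{} holds.
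\item If $E'\neq E^{\ast}$, then \MD{} fails if and only if there are
$(\Omega,\mathcal{G},\PP)$ and $C$ such that $L^{0}(C)$ is conditionally evenly
convex and no section of $C$ is evenly convex.
\end{enumerate}
\end{theorem}

The counterexamples are topologically simple. In them $\Omega$ is the Cantor
space, and $C$ is obtained by removing a compact set from $\Omega\times K$, where
$K\subseteq E$ is norm compact and convex; all sections are convex. In case (B)
the sections cannot be made closed, so the phenomenon belongs to even convexity
proper.

\begin{proposition}
\label{closed}
In case (B), let $C$ be a Borel random set with norm closed sections. If
$L^{0}(C)$ is conditionally evenly convex, then almost every section is convex
and $\sigma(E,E')$-closed, hence evenly convex.
\end{proposition}

\section{On Quasi-Convex maps and their kernels}
\label{map}

A \emph{kernel} is a Borel function
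$\pi:\Omega\times E\rightarrow\R\cup\{+\infty\}$. It defines the static maps
$\pi_{\omega}=\pi(\omega,\cdot)$ and the regular conditional map
$\Pi(X):=\pi(\cdot,X(\cdot))$ on $L^{0}(E)$. The corresponding dual functions are
\begin{equation*}
R_{\omega}(y,z):=\inf_{\xi\in E}\{\pi_{\omega}(\xi)\mid\langle\xi,z\rangle\geq y\},
\qquad
\mathcal{R}(Y,Z):=\essinf_{\xi\in L^{0}(E)}\{\Pi(\xi)\mid\langle\xi,Z\rangle\geq Y\}.
\end{equation*}

\begin{definition}
The map $\Pi$, respectively $\pi_{\omega}$, has the property
\begin{description}
\item[(SUP)] if for every $X\in L^{0}(E)$, respectively every $x\in E$,
\begin{equation*}
\Pi(X)=\esssup_{Z\in L^{0}(E')}\mathcal{R}(\langle X,Z\rangle,Z),
\qquad\text{respectively}\qquad
\pi_{\omega}(x)=\sup_{z\in E'}R_{\omega}(\langle x,z\rangle,z);
\end{equation*}
\item[(MAX)] if (SUP) holds and the supremum is always attained.
\end{description}
\end{definition}

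By \cite[Section 3]{FM}, $\Pi$ has (SUP) when it is conditionally evenly
quasiconvex. The map $\pi_{\omega}$ has (SUP) exactly when it is evenly
quasiconvex; this follows from (\ref{rsep}) below.

On $L^{\infty}$ we call $\pi$ a \emph{risk kernel} if every $\pi_{\omega}$ is real
valued, nondecreasing and quasiconvex, and $\pi_{\omega}(c\one)=c$ for $c\in\R$.
Then $X\mapsto\Pi(-X)$ is a normalized quasiconvex conditional risk measure. A
risk kernel has the \emph{Fatou property} if every $\pi_{\omega}$ is
$\sigma(L^{\infty},L^{1})$-lower semicontinuous.

\begin{theorem}
\label{maps}
Let $(E,E')$ be a standard pair, let $\pi$ denote a kernel, and let (R) be either
(SUP) or (MAX).
\begin{enumerate}
\item If almost every $\pi_{\omega}$ has (R), then $\Pi$ has (R).
\item If $E'=E^{\ast}$, the converse of item 1 holds.
\item If $E'\neq E^{\ast}$, the converse of item 1 holds for all
$(\Omega,\mathcal{G},\PP)$ and $\pi$ if and only if \MS{} holds. Moreover, \MD{}
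fails if and only if there are $(\Omega,\mathcal{G},\PP)$ and $\pi$ such that
$\Pi$ has (R) and no $\pi_{\omega}$ has (R).
\item For $(L^{\infty},L^{1})$, item 3 remains true when $\pi$ is required to be a
risk kernel. If (R) is (MAX), it remains true when $\pi$ is required to be a risk
kernel with the Fatou property.
\end{enumerate}
\end{theorem}

\section{Separation without a reference probability}
\label{free}

The next theorem is the source of item 2 in Theorems \ref{main} and \ref{maps}.
The sets $\mathcal{S}_{\theta}$ in it have in general only a coanalytic graph, so
the selection theorems for Borel or analytic graphs do not apply to them.

\begin{theorem}[Borel separation]
\label{systems}
Let $E$ be a separable Banach space, $\Theta$ a standard Borel space and
$A\subseteq\Theta\times E\times\R$ an analytic set. Put
\begin{equation*}
\mathcal{S}_{\theta}:=\{z\in E^{\ast}\mid\langle a,z\rangle<b\text{ for all }(a,b)\in A_{\theta}\}.
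\end{equation*}
Then $G:=\{\theta\mid\mathcal{S}_{\theta}\neq\varnothing\}$ is coanalytic, and on
every Borel subset of $G$ there is a weak$^{\ast}$ Borel map $s$ with
$s(\theta)\in\mathcal{S}_{\theta}$ at all points.
\end{theorem}

When no exceptional scenarios are allowed, the dichotomy of Theorem \ref{main}
is decided in ZFC.

\begin{theorem}
\label{zfc}
For a standard pair $(E,E')$ the following are equivalent.
\begin{enumerate}
\item $E'=E^{\ast}$.
\item For every $\Omega$ and every Borel random set $C$ whose sections are all
evenly convex, there is a Borel map $s:(\Omega\times E)\setminus C\rightarrow E'$
such that $s(\omega,x)$ separates $x$ from $C_{\omega}$.
\item There is an analytic set $B\subseteq E^{\N}\times E$ such that a Borel set
$A\subseteq E$ is evenly convex if and only if
\begin{equation}
((\xi_{n})_{n},x)\in B\ \text{ and }\ \xi_{n}\in A\text{ for all }n
\quad\Longrightarrow\quad x\in A.
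\label{test}
\end{equation}
\end{enumerate}
\end{theorem}

Convexity and closedness under bounded almost sure convergence are conditions of
the form (\ref{test}), and together they characterize the weak$^{\ast}$ closed
convex subsets of $L^{\infty}$. Theorem \ref{zfc} shows that no condition of this
form characterizes even convexity for $(L^{\infty},L^{1})$.

When $E'=E^{\ast}$, the dual variables belonging to different probabilities can
be aggregated.

\begin{corollary}
\label{aggregate}
Let $E$ be separable, $E'=E^{\ast}$, and let $\mathcal{P}$ be an analytic set of
probabilities on $\Omega$. Let $C$ be a Borel random set, $\pi$ a kernel and
$\varepsilon>0$. In each case below there are a Borel set $\Omega'$, of
probability one under all $\PP\in\mathcal{P}$, and a Borel map
$s:\Omega'\times E\rightarrow E^{\ast}$ such that $z=s(\omega,x)$ has the stated
property for all $\omega\in\Omega'$ and $x\in E$.
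\begin{enumerate}
\item If $L^{0}(C)$ is conditionally evenly convex under each $\PP\in\mathcal{P}$:
$z$ separates $x$ from $C_{\omega}$ whenever $x\notin C_{\omega}$.
\item If $\Pi$ has (SUP) under each $\PP\in\mathcal{P}$:
$R_{\omega}(\langle x,z\rangle,z)\geq\min\{\pi_{\omega}(x)-\varepsilon,1/\varepsilon\}$.
\item If $\Pi$ has (MAX) under each $\PP\in\mathcal{P}$:
$R_{\omega}(\langle x,z\rangle,z)=\pi_{\omega}(x)$.
\end{enumerate}
\end{corollary}

\subsection{On super-replication with Borel strategies}

We use the framework of \cite{BN}, allowing infinitely many assets. Let
$\Omega_{1}$ be a Polish space and $\Omega_{t}=\Omega_{1}^{t}$ for $t=0,\dots,n$,
with $\Omega_{0}$ a single point. For $t<n$ and $\omega\in\Omega_{t}$ let
$\mathcal{P}_{t}(\omega)$ be a nonempty set of probabilities on $\Omega_{1}$, and
assume that $\mathcal{P}_{t}$ has an analytic graph. A subset of $\Omega_{t}$ is
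\emph{polar} if it is null for every product $Q_{0}\otimes\dots\otimes Q_{t-1}$ of
universally measurable selections of $\mathcal{P}_{0},\dots,\mathcal{P}_{t-1}$.

Prices are Borel maps $S_{t}:\Omega_{t}\rightarrow E$, where $E$ is a separable
Banach space. A \emph{strategy} consists of maps
$H_{t}:\Omega_{t}\rightarrow E^{\ast}$, $t<n$, and from the capital $v_{0}\in\R$
it produces the wealth
\begin{equation*}
V_{t}=v_{0}+\sum_{j<t}\langle S_{j+1}-S_{j},H_{j}\rangle .
\end{equation*}
It \emph{super-replicates} $f:\Omega_{n}\rightarrow[-\infty,\infty]$ if
$\{V_{n}<f\}$ is polar. The claim $f$ is \emph{upper semianalytic} if $\{f>c\}$ is
analytic for every $c\in\R$.

\begin{theorem}
\label{hedge}
If a universally measurable strategy super-replicates an upper semianalytic claim
from the capital $v_{0}$, then a Borel strategy does so from the same capital.
\end{theorem}

Neither absence of arbitrage nor convexity of $\mathcal{P}_{t}(\omega)$ is
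assumed. A static position in Borel options can be absorbed into $f$.
Consequently, in the Superhedging Theorem of \cite[Section 1.2]{BN}, the minimal
price is attained by a Borel strategy whenever it is finite. Super-replication at
every point of an analytic set of paths is also covered: let
$\mathcal{P}_{t}(\omega)$ contain all probabilities and put $f=-\infty$ off that
set.

\section{Proofs}
\label{proof}

\begin{proof}[Proof of Theorem \ref{systems}]
Fix $n\geq1$ and let $\mathbb{B}$ be the closed ball of radius $n$ in $E^{\ast}$,
with a metric for its weak$^{\ast}$ topology. Define the compact sets
\begin{equation*}
F_{\theta}:=\{z\in\mathbb{B}\mid\langle a,z\rangle\leq b\text{ for all }(a,b)\in A_{\theta}\}.
\end{equation*}
For nonempty compact $U\subseteq\mathbb{B}$ let
$G(U):=\{\theta\mid F_{\theta}\cap U\neq\varnothing\}$. By compactness,
$\theta\notin G(U)$ if and only if there are finitely many
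$(a_{i},b_{i})\in A_{\theta}$ with
\begin{equation*}
\min_{z\in U}\max_{i}\,(\langle a_{i},z\rangle-b_{i})>0 .
\end{equation*}
This is an open condition on the $(a_{i},b_{i})$, so $G(U)$ is coanalytic.

\medskip\noindent\emph{Step 1: on every Borel set $\Theta'\subseteq G(U)$ there is
a Borel selection of $F_{\theta}\cap U$.} Write $U$ as a finite union of nonempty
compact sets $U^{i}$ of diameter at most $1/2$. Then $G(U)=\bigcup_{i}G(U^{i})$,
and (D1) partitions $\Theta'$ into Borel sets $\Theta^{i}\subseteq G(U^{i})$.
Repeat this for each pair $(\Theta^{i},U^{i})$ with diameter $1/4$, and so on.
Each $\theta\in\Theta'$ receives a decreasing sequence of compact sets that meet
$F_{\theta}$ and whose diameters tend to zero. Their common point belongs to
$F_{\theta}\cap U$. As a function of $\theta$ it is a uniform limit of Borel maps
with finitely many values.

\medskip\noindent\emph{Step 2: strict inequalities.} Let $(U_{m})_{m\geq1}$ list
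the closed metric balls of $\mathbb{B}$ with positive rational radius and center
in a fixed countable dense set. The sets
\begin{eqnarray*}
J_{m}&:=&\{(\theta,a,b)\mid\theta\in G(U_{m}),\ \max_{z\in U_{m}}\langle a,z\rangle<b\},\\
G_{n}&:=&\Big\{\theta\in G(\mathbb{B})\ \Big|\ A_{\theta}\subseteq\bigcup_{m}(J_{m})_{\theta}\Big\}
\end{eqnarray*}
are coanalytic. If $z\in\mathcal{S}_{\theta}\cap\mathbb{B}$, each inequality
$\langle a,z\rangle<b$ persists on some $U_{m}$ containing $z$. Hence
$\theta\in G_{n}$.

Conversely, let $\Theta'\subseteq G_{n}$ be Borel. By (D1) the analytic set
$A\cap(\Theta'\times E\times\R)$ is covered by Borel sets $B_{m}\subseteq J_{m}$.
The projection of $B_{m}$ on $\Theta$ is an analytic subset of $G(U_{m})$, so by
(D1) again it lies in a Borel set $\Theta_{m}\subseteq G(U_{m})$. Apply Step 1
with $U_{m}$ on $\Theta'\cap\Theta_{m}$, and with $\mathbb{B}$ on
$\Theta'\setminus\Theta_{m}$. We obtain Borel maps $s_{m}$ on $\Theta'$ with
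$s_{m}(\theta)\in F_{\theta}$ everywhere and $s_{m}(\theta)\in U_{m}$ on
$\Theta'\cap\Theta_{m}$. Put
\begin{equation*}
s:=\sum_{m\geq1}2^{-m}s_{m}.
\end{equation*}
Let $\theta\in\Theta'$ and $(a,b)\in A_{\theta}$. Then
$\langle a,s_{m}(\theta)\rangle\leq b$ for every $m$, and the inequality is strict
for an index $m$ with $(\theta,a,b)\in B_{m}$. Thus
$s(\theta)\in\mathcal{S}_{\theta}\cap\mathbb{B}$.

\medskip\noindent\emph{Step 3.} Taking for $\Theta'$ a single point, we see that
$G_{n}=\{\theta\mid\mathcal{S}_{\theta}\cap\mathbb{B}\neq\varnothing\}$. So
$G=\bigcup_{n}G_{n}$ is coanalytic. By (D1), a Borel subset of $G$ splits into
Borel subsets of the $G_{n}$, and Step 2 applies to each of them.
\end{proof}

\paragraph{Reduction to one exchange of quantifiers}

From now on, and until the proof of Theorem \ref{hedge}, $(E,E')$ is a standard
pair.

\begin{lemma}
\label{average}
Let $x\in E$, let $(\xi_{n})_{n\geq1}$ be a $\sigma(E,E')$-dense sequence in a set
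$A\subseteq E$, and let $(z_{k})_{k\geq1}$ be a $\sigma(E',E)$-dense sequence in
\begin{equation}
J:=\{z\in E'\mid\Vert z\Vert\leq1,\ \langle\xi_{n}-x,z\rangle\leq0\text{ for all }n\geq1\}.
\label{J}
\end{equation}
Then either $\bar z:=\sum_{k}2^{-k}z_{k}$ separates $x$ from $A$, or
$x\in\eco\{\xi_{0},\xi_{1},\xi_{2},\dots\}$ for some $\xi_{0}\in A$.
\end{lemma}

\begin{proof}
By density, $\langle\xi-x,z\rangle\leq0$ for all $\xi\in A$ and $z\in J$. If
$\bar z$ does not separate, then $\langle\xi_{0}-x,\bar z\rangle=0$ for some
$\xi_{0}\in A$. Then every $z_{k}$, and hence every $z\in J$, vanishes at
$\xi_{0}-x$. An element of $E'$ separating $x$ from $\{\xi_{0},\xi_{1},\dots\}$
would have a positive multiple in $J$ that does not vanish there.
\end{proof}

Every nonempty subset of a space with a countable network has a dense sequence.
Hence
\begin{equation}
x\in\eco A\quad\Longleftrightarrow\quad
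\exists(\xi_{n})_{n}\in A^{\N}\ \ \forall z\in E'\ \ \exists n:\
\langle\xi_{n}-x,z\rangle\geq0 .
\label{countable}
\end{equation}

\begin{lemma}
\label{hull}
\begin{enumerate}
\item If $\Theta$ is standard Borel and $A\subseteq\Theta\times E$ is Borel, then
$\{(\theta,x)\mid x\in\eco A_{\theta}\}$ is $\Sig$. It is analytic if $E'=E^{\ast}$.
\item If $A\subseteq\Omega\times E$ is Borel and $X\in L^{0}(E)$, there is
$Z\in L^{0}(E')$ such that, for almost every $\omega$, either
$X(\omega)\in\eco A_{\omega}$ or $Z(\omega)$ separates $X(\omega)$ from $A_{\omega}$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. The first assertion follows from (\ref{countable}). For the second, apply
Theorem \ref{systems} with parameter $(\theta,x)$ to the inequalities
$\langle\xi-x,z\rangle<0$, $\xi\in A_{\theta}$.

2. Where $A_{\omega}$ is empty we put $Z=0$; so assume that the sections are
nonempty. Apply (D2) to $A\cap(\Omega\times U)$ for each member $U$ of a countable
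Borel network, and complete each partial selection by a selection of $A$. This
gives Borel maps $\xi_{n}$ such that, off a Borel null set, $(\xi_{n}(\omega))_{n}$
is a dense sequence in $A_{\omega}$. With $x=X(\omega)$, formula (\ref{J}) defines
sets $J_{\omega}\ni0$ with a Borel graph. In the same way we obtain Borel maps
$z_{k}$ that form a dense sequence in $J_{\omega}$ for almost every $\omega$. By
Lemma \ref{average}, $Z=\sum_{k}2^{-k}z_{k}$ has the required property.
\end{proof}

For a kernel $\pi$ put $r(\omega,x,z):=R_{\omega}(\langle x,z\rangle,z)$. Then
$r(\omega,x,z)\leq\pi_{\omega}(x)$, and for $c\in\R\cup\{+\infty\}$
\begin{equation}
r(\omega,x,z)\geq c\quad\Longleftrightarrow\quad
z\text{ separates }x\text{ from }\{\pi_{\omega}<c\}.
\label{rsep}
\end{equation}

\begin{notation}
The \emph{defect sets} of even convexity, of (SUP) and of (MAX) are, respectively,
\begin{eqnarray*}
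N(C)&:=&\{(\omega,x)\mid x\in\eco C_{\omega}\setminus C_{\omega}\},\\
N_{\sup}(\pi)&:=&\bigcup_{c\in\mathbb{Q}}\{(\omega,x)\mid\pi_{\omega}(x)>c,\ x\in\eco\{\pi_{\omega}<c\}\},\\
N_{\max}(\pi)&:=&\{(\omega,x)\mid x\in\eco\{\pi_{\omega}<\pi_{\omega}(x)\}\}.
\end{eqnarray*}
A set $N\subseteq\Omega\times E$ is \emph{invisible} if
$\{\omega\mid(\omega,X(\omega))\in N\}$ is null for every Borel map
$X:\Omega\rightarrow E$.
\end{notation}

By (\ref{rsep}), in all three cases the projection $\proj N$ of the defect set on
$\Omega$ is the set of scenarios in which the static property fails. By Lemma
\ref{hull}, defect sets are $\Sig$, and they are analytic if $E'=E^{\ast}$.

\begin{lemma}
\label{defect}
Conditional even convexity of $L^{0}(C)$, property (SUP) of $\Pi$ and property
(MAX) of $\Pi$ are each equivalent to the invisibility of the corresponding
defect set.
\end{lemma}

\begin{proof}
\emph{Sets.} The set $D:=\{\omega\mid C_{\omega}\neq E\}$ is analytic, and by (D2)
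there is $X_{0}\in L^{0}(E)$ with $X_{0}(\omega)\notin C_{\omega}$ a.s.\ on $D$.
Pasting with a member of $\mathcal{C}=L^{0}(C)$ shows that $D_{\mathcal{C}}=D$ up
to a null set, and that $X$ is outside $\mathcal{C}$ if and only if
$X(\omega)\notin C_{\omega}$ a.s.\ on $D$. Given $X$ and $Z$, apply (D2) to
\begin{equation*}
\{(\omega,\xi)\in C\mid\langle\xi,Z(\omega)\rangle\geq\langle X(\omega),Z(\omega)\rangle\}.
\end{equation*}
It follows that $\langle\xi,Z\rangle<\langle X,Z\rangle$ a.s.\ on $D$ for all
$\xi\in\mathcal{C}$ if and only if $Z(\omega)$ separates $X(\omega)$ from
$C_{\omega}$ for almost every $\omega\in D$. By item 2 of Lemma \ref{hull},
conditional even convexity therefore means that every $X$ outside $\mathcal{C}$
satisfies $(\omega,X(\omega))\notin N(C)$ a.s. An arbitrary $X$ becomes outside
$\mathcal{C}$ when it is replaced by $X_{0}$ on
$\{\omega\mid X(\omega)\in C_{\omega}\}$, and on that set
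$(\omega,X(\omega))\notin N(C)$ anyway. This proves the claim.

\medskip\noindent\emph{Maps.} We first check that
\begin{equation}
\mathcal{R}(\langle X,Z\rangle,Z)=r(\cdot,X,Z)\quad\text{a.s.}
\label{Rr}
\end{equation}
The sets $\{r(\cdot,X,Z)<c\}$ are analytic, so the right side is measurable, and
the inequality $\geq$ is clear. For rational $c$, use (D2) to select on
$\{r(\cdot,X,Z)<c\}$ a point $\xi$ with $\langle\xi,Z\rangle\geq\langle X,Z\rangle$
and $\pi(\cdot,\xi)<c$, and put $\xi=X$ elsewhere. This gives the inequality $\leq$.

An essential supremum is the supremum of a countable subfamily. So, by (\ref{Rr}),
if $\Pi$ has (SUP), then for every $X$ the static representation holds at
$X(\omega)$ for almost every $\omega$. That is, $N_{\sup}(\pi)$ is invisible.
Conversely, let $N_{\sup}(\pi)$ be invisible. For each rational $c$, item 2 of
Lemma \ref{hull} with $A=\{\pi<c\}$ gives $Z_{c}$ with $r(\cdot,X,Z_{c})\geq c$
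a.s.\ on $\{\Pi(X)>c\}$, and (SUP) follows. For (MAX) argue in the same way with
the single set $A=\{(\omega,\xi)\mid\pi_{\omega}(\xi)<\pi_{\omega}(X(\omega))\}$.
\end{proof}

A set with null projection is invisible. What remains is the converse.

\begin{lemma}
\label{exchange}
Let $N\subseteq\Omega\times E$ be invisible.
\begin{enumerate}
\item If $N$ is analytic, or if $N$ is $\Sig$ and \MS{} holds, then $\proj N$ is null.
\item If $N$ is $\Sig$ and \MD{} holds, then $\proj N\neq\Omega$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. By (D2) or (D7), $\proj N$ is $\PP$-measurable and $N$ has a $\PP$-measurable
selection on it. This selection agrees a.s.\ with a Borel map, so invisibility
forces $\proj N$ to be null.

2. Suppose that $\proj N=\Omega$. Under the selection given by (D7), the
preimages of a Borel set and of its complement are complementary $\Sig$ sets,
hence $\Del$. So the selection is $\PP$-measurable, which contradicts
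invisibility.
\end{proof}

\paragraph{A convex set whose supporting functionals code branches of trees}

Let $\mathrm{Tr}$ be the compact space of trees on $\N$; see (D6). For
$T\in\mathrm{Tr}$ let $W_{T}$ be the set of functions $w:\N^{<\N}\rightarrow[0,1]$
that vanish off $T$ and satisfy
\begin{equation}
\sum_{k\in\N}w(\sigma k)\leq w(\sigma)\quad\text{for every }\sigma\in\N^{<\N}.
\label{flow}
\end{equation}
Here $\sigma k$ is $\sigma$ followed by $k$. The set $W_{T}$ is convex and contains
$0$, and $W:=\{(T,w)\mid w\in W_{T}\}$ is compact for pointwise convergence.
Writing $\ell(\sigma)$ for the length of $\sigma$, put
\begin{equation*}
|w|:=\sum_{\sigma}2^{-\ell(\sigma)-1}w(\sigma)\leq1 .
\end{equation*}
We have $|w|=1$ exactly when $w(\varnothing)=1$ and (\ref{flow}) is always an
equality. In that case, starting from the root and passing each time to the first
successor at which $w>0$, we obtain an infinite branch of $T$ that is a Borel
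function of $w$. Conversely, the indicator of the initial segments of an infinite
branch has $|w|=1$. Thus
\begin{equation}
T\text{ is ill-founded}\quad\Longleftrightarrow\quad|w|=1\text{ for some }w\in W_{T}.
\label{branch}
\end{equation}

\begin{lemma}
\label{body}
Suppose that $E'\neq E^{\ast}$. There are a norm compact convex set $K\subseteq E$
containing $0$, a norm continuous injection $T\mapsto p_{T}$ of $\mathrm{Tr}$ into
$K$, and functionals $z_{T,w}\in E^{\ast}$, $(T,w)\in W$, such that:
\begin{description}
\item[(K1)] $\langle x,z_{T,w}\rangle<\langle p_{T},z_{T,w}\rangle=2$ for every
$x\in K\setminus\{p_{T}\}$;
\item[(K2)] $z_{T,w}\in E'$ if and only if $|w|=1$;
\item[(K3)] every nonzero $z\in E'$ that attains its maximum over $K$ at $p_{T}$ is
a positive multiple of $z_{T,w}$ for some $w\in W_{T}$.
\end{description}
\end{lemma}

\begin{proof}
\emph{Step 1: choice of vectors.} The space $E'$ is weak$^{\ast}$ dense in
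$E^{\ast}$ and proper, so it is not weak$^{\ast}$ closed. By the Krein--\v{S}mulian
theorem some bounded set $Y\subseteq E'$ has a point $\varphi\notin E'$ in its
weak$^{\ast}$ closure. As $E$ is infinite dimensional, we can choose
$a_{1},a_{2}\in E$ and $b_{1},b_{2}\in E'$ with
$\langle a_{i},b_{j}\rangle=\delta_{ij}$. Applying the weak$^{\ast}$ continuous map
$z\mapsto z-\sum_{i}\langle a_{i},z\rangle b_{i}$, we may assume that $\varphi$
and all elements of $Y$ vanish at $a_{1}$ and $a_{2}$.

In both cases (A) and (B), a countable subset of $E$ separates the points of $E'$.
The elements of $E'+\R\varphi$ that vanish on it form a space of dimension at most
one. After adding one vector, we have a sequence $(d_{j})_{j\geq1}$ that separates
the points of $E'+\R\varphi$. Subtracting combinations of $a_{1},a_{2}$ and
rescaling, we arrange that
\begin{equation*}
\langle d_{j},b_{1}\rangle=\langle d_{j},b_{2}\rangle=0,\qquad
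\sum_{j}\Vert d_{j}\Vert<\infty,
\end{equation*}
while $a_{1},a_{2},d_{1},d_{2},\dots$ together still separate the points of
$E'+\R\varphi$.

Let $\mathcal{H}=\R^{2}\oplus\ell^{2}$, with scalar product $(\cdot|\cdot)$, and
define the compact operator
\begin{equation*}
\iota:\mathcal{H}\rightarrow E,\qquad
\iota(u,\alpha)=u^{1}a_{1}+u^{2}a_{2}+\sum_{j}\alpha_{j}d_{j}.
\end{equation*}
Its adjoint $\iota^{\ast}:E^{\ast}\rightarrow\mathcal{H}$ is injective on
$E'+\R\varphi$. It sends $b_{1},b_{2}$ to the unit vectors of $\R^{2}$, and it
sends $Y\cup\{\varphi\}$ into $\ell^{2}$. Choose a sequence in $Y$ that converges
to $\varphi$ at every $d_{j}$, and index it as $(y_{\sigma})$ by the countable set
$\N^{<\N}$. By dominated convergence,
$\iota^{\ast}(y_{\sigma}-\varphi)\rightarrow0$ in norm.

\medskip\noindent\emph{Step 2: the functionals.} Let $T\mapsto u_{T}$ be a
homeomorphic embedding of $\mathrm{Tr}$ into the arc of unit vectors of $\R^{2}$
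with positive coordinates. Put
\begin{equation*}
p_{T}:=\iota u_{T},\qquad
\Phi(w):=(1-|w|)\varphi+\sum_{\sigma}2^{-\ell(\sigma)-1}w(\sigma)y_{\sigma},
\qquad
z_{T,w}:=2(u_{T}^{1}b_{1}+u_{T}^{2}b_{2})+\Phi(w).
\end{equation*}
The series converges in the Banach space $E'$, so $z_{T,w}\in E'+\R\varphi$ and
(K2) holds. Also $\langle p_{T},z_{T,w}\rangle=2$. The map
\begin{equation*}
w\longmapsto\iota^{\ast}\Phi(w)=\iota^{\ast}\varphi+
\sum_{\sigma}2^{-\ell(\sigma)-1}w(\sigma)\,\iota^{\ast}(y_{\sigma}-\varphi)\in\ell^{2}
\end{equation*}
is affine. It is norm continuous, because the weights have sum at most one and the
vectors tend to zero.

\medskip\noindent\emph{Step 3: the set.} Define on $\mathcal{H}$ the continuous,
convex and coercive function
\begin{equation*}
g(h):=\tfrac12\Vert h\Vert^{2}+\max_{(T,w)\in W}(h\,|\,u_{T}+\iota^{\ast}\Phi(w)),
\end{equation*}
and let $K:=\iota(\{g\leq3/2\})$. This is the image of a weakly compact convex set
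under a compact operator, so it is norm compact and convex. It contains $0$ since
$g(0)=0$.

At $h=u_{T}$ the maximum equals $1$, and it is attained exactly at the pairs
$(T,w)$ with $w\in W_{T}$. So $g(u_{T})=3/2$ and $p_{T}\in K$. The subdifferential
of the support function of a norm compact set is the closed convex hull of the
maximizers. Here the maximizers form the set $u_{T}+\iota^{\ast}\Phi(W_{T})$,
which is already compact and convex. Hence
\begin{equation*}
\partial g(u_{T})=2u_{T}+\iota^{\ast}\Phi(W_{T})=\{\iota^{\ast}z_{T,w}\mid w\in W_{T}\}.
\end{equation*}
If $g(h)\leq3/2$, the quadratic term of $g$ gives
\begin{equation*}
\langle\iota h-p_{T},z_{T,w}\rangle=(h-u_{T}\,|\,\iota^{\ast}z_{T,w})
\leq g(h)-g(u_{T})-\tfrac12\Vert h-u_{T}\Vert^{2}\leq-\tfrac12\Vert h-u_{T}\Vert^{2},
\end{equation*}
which proves (K1). Finally, let $z$ be as in (K3). Then $\iota^{\ast}z$ is a
nonzero normal vector to $\{g\leq3/2\}$ at $u_{T}$. Since $g$ is continuous and
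$g(0)<3/2$, the normal cone at that point is $\R_{+}\partial g(u_{T})$. So
$\iota^{\ast}z=\lambda\iota^{\ast}z_{T,w}$ with $\lambda>0$ and $w\in W_{T}$, and
$z=\lambda z_{T,w}$ by injectivity.
\end{proof}

\begin{lemma}
\label{remove}
Let $K$ be any $\sigma(E,E')$-closed convex set that contains $0$ and all the
points $p_{T}$ and satisfies (K1)--(K3). For $\mathcal{T}\subseteq\mathrm{Tr}$ the
set $K_{\mathcal{T}}:=K\setminus\{p_{T}\mid T\in\mathcal{T}\}$ is convex, contains
$0$, and
\begin{equation*}
\eco K_{\mathcal{T}}\setminus K_{\mathcal{T}}=\{p_{T}\mid T\in\mathcal{T},\ T\text{ well-founded}\}.
\end{equation*}
\end{lemma}

\begin{proof}
By (K1) with $w=0$, each $p_{T}$ is an extreme point of $K$, so $K_{\mathcal{T}}$
is convex. For the same reason $\lambda K\subseteq K_{\mathcal{T}}$ for
$0\leq\lambda<1$. Points outside $K$ are separated from $K$ by the Hahn--Banach
theorem. If $T\in\mathcal{T}$ is ill-founded, then (\ref{branch}), (K1) and (K2)
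give an element of $E'$ separating $p_{T}$ from $K_{\mathcal{T}}$. Conversely, let
$z\in E'$ separate $p_{T}$ from $K_{\mathcal{T}}$. Then $z\neq0$, and letting
$\lambda\uparrow1$ we see that $z$ attains its maximum over $K$ at $p_{T}$. By
(K3), (K2) and (\ref{branch}), $T$ is ill-founded.
\end{proof}

\begin{lemma}
\label{family}
Suppose that $E'\neq E^{\ast}$ and that \MS{} fails. Let $\Omega=2^{\N}$. There are
a probability $\PP$ on $\Omega$ and continuous maps
$T_{0},T_{1}:\Omega\times2^{\N}\rightarrow\mathrm{Tr}$ such that, with
$\mathcal{T}_{\omega}:=\{T_{i}(\omega,\eta)\mid i\in\{0,1\},\ \eta\in2^{\N}\}$, the set
\begin{equation*}
N_{\ast}:=\{(\omega,p_{T})\mid T\in\mathcal{T}_{\omega},\ T\text{ well-founded}\}
\end{equation*}
is invisible and $\proj N_{\ast}$ is not null. If \MD{} fails, one can also arrange
that $\proj N_{\ast}=\Omega$.
\end{lemma}

\begin{proof}
Let $M\subseteq\Omega$ be a $\Sig$ set that is not measurable for the coin tossing
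measure. Let $B_{0}\subseteq M$ and $B_{1}\subseteq\Omega\setminus M$ be Borel sets
of maximal measure. The complement of $B_{0}\cup B_{1}$ has positive measure, and
we let $\PP$ be the coin tossing measure conditioned on it. Both $M$ and
$\Omega\setminus M$ have inner $\PP$-measure zero; in particular $M$ is not null.
Put $M_{0}=M_{1}=M$. If \MD{} fails, choose $M$ to be $\Del$ and put instead
$M_{0}=M$, $M_{1}=\Omega\setminus M$.

Each $M_{i}$ is the projection of a coanalytic set
$G_{i}\subseteq\Omega\times2^{\N}$. By (D6) there is a continuous map $T_{i}$ such
that $T_{i}(\omega,\eta)$ is well-founded exactly when $(\omega,\eta)\in G_{i}$. The
set
\begin{equation*}
\Gamma_{i}:=\{(\omega,p_{T_{i}(\omega,\eta)})\mid\omega\in\Omega,\ \eta\in2^{\N}\}
\end{equation*}
is compact. Since $T\mapsto p_{T}$ is a homeomorphism onto a compact set,
\begin{equation*}
N_{i}:=\Gamma_{i}\cap\big(\Omega\times\{p_{T}\mid T\text{ well-founded}\}\big)
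\end{equation*}
is coanalytic. Its projection is $M_{i}$. For a Borel map $X$, the set
$\{\omega\mid(\omega,X(\omega))\in N_{i}\}$ is coanalytic, hence $\PP$-measurable.
It is contained in $M_{i}$, so it is null. Therefore $N_{\ast}=N_{0}\cup N_{1}$ is
invisible, and its projection is $M_{0}\cup M_{1}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Lemma \ref{defect}, $L^{0}(C)$ is conditionally evenly convex if and only if
$N(C)$ is invisible, while $\proj N(C)$ is the set of scenarios whose section is
not evenly convex. Item 1 follows at once. Lemmas \ref{hull} and \ref{exchange}
give item 2, the sufficiency of \MS{} in item 3, and the absence of the example of
item 4 under \MD.

Now let $E'\neq E^{\ast}$ and suppose that \MS{} or \MD{} fails. With the objects of
Lemmas \ref{body} and \ref{family} put
\begin{equation}
C:=(\Omega\times K)\setminus(\Gamma_{0}\cup\Gamma_{1}),\qquad\text{so that}\qquad
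C_{\omega}=K_{\mathcal{T}_{\omega}}.
\label{example}
\end{equation}
This is a Borel random set, and $N(C)=N_{\ast}$ by Lemma \ref{remove}. Lemma
\ref{family} completes the proof of items 3 and 4.
\end{proof}

\begin{proof}[Proof of Proposition \ref{closed}]
Let $N'$ be the set of $(\omega,x)\notin C$ such that $x=(1-\lambda)\xi+\lambda y$
for some $0<\lambda<1$, some $\xi\in C_{\omega}$ and some weak$^{\ast}$ limit $y$ of
a bounded sequence in $C_{\omega}$. This set is analytic. If $z\in E'$ separated
such an $x$ from $C_{\omega}$, we would have
$\langle\xi,z\rangle<\langle x,z\rangle$ and
$\langle y,z\rangle\leq\langle x,z\rangle$, which is impossible. So
$N'\subseteq N(C)$, and by Lemmas \ref{defect} and \ref{exchange} $\proj N'$ is
null. Fix $\omega\notin\proj N'$. Constant sequences show that $C_{\omega}$ is
convex. Letting $\lambda\uparrow1$ and using norm closedness, we see that
$C_{\omega}$ contains the weak$^{\ast}$ limits of its bounded sequences. As balls
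are weak$^{\ast}$ metrizable, the Krein--\v{S}mulian theorem shows that
$C_{\omega}$ is weak$^{\ast}$ closed.
\end{proof}

\begin{proof}[Proof of Theorem \ref{maps}]
Items 1 and 2, and the implications of item 3 that assume \MS{} or \MD, follow from
Lemmas \ref{hull}, \ref{defect} and \ref{exchange}, as for Theorem \ref{main}. It
remains to find kernels whose defect set is the set $N_{\ast}$ of Lemma
\ref{family}. For item 3 take $\pi=1-\one_{C}$ with $C$ as in (\ref{example}); then
$N_{\sup}(\pi)=N_{\max}(\pi)=N(C)=N_{\ast}$. We turn to item 4.

\medskip\noindent\emph{Step 1: a monotone version of $K$.} Let $I_{1},I_{2},I_{3}$
be the consecutive thirds of $[0,1]$. In Step 1 of the proof of Lemma \ref{body}
we may take
\begin{equation*}
a_{i}=\one_{I_{i}},\quad b_{i}=3\cdot\one_{I_{i}}\quad(i=1,2),\qquad d_{1}=\one_{I_{3}},
\qquad Y=\{\one_{I_{3}}+k\one_{[1-1/k,1]}\mid k\geq3\},
\end{equation*}
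and for $\varphi$ a weak$^{\ast}$ cluster point of this sequence in
$(L^{\infty})^{\ast}$. Indeed $\varphi\notin L^{1}$, since
$\langle\one_{[1-1/k,1]},\varphi\rangle\geq1$ for all $k$. Now
$\Phi(w)\geq\one_{I_{3}}$ as a functional and $u_{T}$ has positive coordinates, so
every $z_{T,w}$ is strictly positive on $L^{\infty}_{+}\setminus\{0\}$. It follows
that the weak$^{\ast}$ closed convex set
\begin{equation*}
A:=K-L^{\infty}_{+}
\end{equation*}
satisfies (K1). It satisfies (K3) because it contains $K$. So Lemma \ref{remove}
applies to $A$, and we write
$A_{\omega}:=A\setminus\{p_{T}\mid T\in\mathcal{T}_{\omega}\}$. By (K1) and
positivity, the only element of $A$ above $p_{T}$ is $p_{T}$. Hence $A_{\omega}$ is
a lower set, that is, $A_{\omega}-L^{\infty}_{+}=A_{\omega}$.

Put $q:=3\cdot\one_{I_{3}}\in L^{1}$, a probability density with
$\langle p_{T},q\rangle=0$. For $T\in\mathcal{T}_{\omega}$ and $c>0$ we claim that
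\begin{equation}
p_{T}\in\eco\big(A_{\omega}\cap\{\langle\cdot,q\rangle<c\}\big)
\quad\Longleftrightarrow\quad T\text{ is well-founded}.
\label{local}
\end{equation}
If $\xi\in A_{\omega}$ and $0<\lambda<1$, then $p_{T}+\lambda(\xi-p_{T})$ lies in
$A$ and is not extreme, so it lies in $A_{\omega}$. For small $\lambda$ it also
lies in $\{\langle\cdot,q\rangle<c\}$. Thus a functional separates $p_{T}$ from the
intersection if and only if it separates $p_{T}$ from $A_{\omega}$, and
(\ref{local}) follows from Lemma \ref{remove}.

\medskip\noindent\emph{Step 2: exhaustion of $A_{\omega}$ by closed sets.} For
$k\in K$ let
\begin{equation*}
\delta_{\omega}(k):=\min_{T\in\mathcal{T}_{\omega}}\big(2-\langle k,z_{T,0}\rangle\big).
\end{equation*}
This function is continuous on $\Omega\times K$ and concave in $k$. By (K1) it is
nonnegative, and it vanishes exactly at the points $p_{T}$,
$T\in\mathcal{T}_{\omega}$. For $m\geq1$ put
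\begin{equation*}
A^{m}_{\omega}:=\Big\{x\in L^{\infty}\ \Big|\ \exists k\in K:\ k\geq x,\ \
\delta_{\omega}(k)+\int_{0}^{1}(k-x)\geq\frac1m\Big\}.
\end{equation*}
These are convex lower sets, and they increase to $A_{\omega}$. Since $K$ is
compact, the graph of $\omega\mapsto A^{m}_{\omega}$ is closed for the
weak$^{\ast}$ topology. The constant $\one=a_{1}+a_{2}+d_{1}$ is in the range of
$\iota$, and $\{g\leq3/2\}$ is a neighborhood of $0$. So there is $\varepsilon>0$
with $2\varepsilon\one\in K$ and $\langle2\varepsilon\one,z_{T,0}\rangle\leq1$ for
all $T$. Then $2\varepsilon\one\in A^{1}_{\omega}$ for every $\omega$.

\medskip\noindent\emph{Step 3: the kernels.} For $x\notin A_{\omega}$ put
\begin{equation*}
\gamma^{1}_{\omega}(x)=\gamma^{2}_{\omega}(x):=
\min\{j\varepsilon\mid j=1,2,\dots,\ x\in A+(j-1)\varepsilon\one\}.
\end{equation*}
On $A_{\omega}$ put $\gamma^{1}_{\omega}:=-\infty$. Put
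$\gamma^{2}_{\omega}:=-\infty$ on $A^{1}_{\omega}$, and
$\gamma^{2}_{\omega}:=\varepsilon-1/m$ on
$A^{m}_{\omega}\setminus A^{m-1}_{\omega}$ for $m\geq2$. Define the real valued
Borel functions
\begin{equation*}
\pi^{i}_{\omega}(x):=\max\{\langle x,q\rangle,\gamma^{i}_{\omega}(x)\},\qquad i=1,2 .
\end{equation*}
For $c\geq\varepsilon$ the set $\{\gamma^{i}_{\omega}\leq c\}$ is a translate of
$A$. For $c<\varepsilon$ it is $A_{\omega}$ if $i=1$, and one of the sets
$A^{m}_{\omega}$ if $i=2$. So $\pi^{i}_{\omega}$ is nondecreasing and quasiconvex,
and $\pi^{2}_{\omega}$ is weak$^{\ast}$ lower semicontinuous. If
$c\leq2\varepsilon$, then $\gamma^{i}_{\omega}(c\one)=-\infty$. If
$j\varepsilon<c\leq(j+1)\varepsilon$ with $j\geq2$, then
$\gamma^{i}_{\omega}(c\one)\leq j\varepsilon$. Hence $\pi^{i}_{\omega}(c\one)=c$.
Both $\pi^{i}$ are therefore risk kernels, and $\pi^{2}$ has the Fatou property.

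We compute the defect sets. If $\pi^{i}_{\omega}(x)=\langle x,q\rangle$, then $q$
separates $x$ from $\{\pi^{i}_{\omega}<\pi^{i}_{\omega}(x)\}$. If
$\pi^{i}_{\omega}(x)=\gamma^{i}_{\omega}(x)\neq\varepsilon$, that set is contained
in $\{\gamma^{i}_{\omega}<\gamma^{i}_{\omega}(x)\}$, which is weak$^{\ast}$ closed
and convex and does not contain $x$. In both cases the static representation
holds at $x$ as a maximum. The remaining points have
$\gamma^{i}_{\omega}(x)=\varepsilon$, so they are the points $p_{T}$ with
$T\in\mathcal{T}_{\omega}$, and there $\pi^{i}_{\omega}(p_{T})=\varepsilon$. Moreover
\begin{equation*}
\{\pi^{i}_{\omega}<c\}=A_{\omega}\cap\{\langle\cdot,q\rangle<c\}
\end{equation*}
for $i=1$ and all $c\leq\varepsilon$, and for $i=2$ and $c=\varepsilon$. By
(\ref{local}), $N_{\sup}(\pi^{1})=N_{\max}(\pi^{2})=N_{\ast}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{zfc}]
(1)$\Rightarrow$(2). Apply Theorem \ref{systems} with parameter $(\omega,x)$ to the
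inequalities $\langle\xi-x,z\rangle<0$, $\xi\in C_{\omega}$.

(1)$\Rightarrow$(3). The set
$B=\{((\xi_{n})_{n},x)\mid x\in\eco\{\xi_{n}\mid n\in\N\}\}$ is analytic by Lemma
\ref{hull}, and it has the required property by (\ref{countable}).

Now suppose that $E'\neq E^{\ast}$. By Lemma \ref{remove}, $K\setminus\{p_{T}\}$
fails to be evenly convex exactly when $T$ is well-founded. For analytic $B$, the
set of trees $T$ for which $K\setminus\{p_{T}\}$ violates (\ref{test}) is analytic.
By (D6), statement 3 fails.

Let $\Omega=\N^{\N}$ and let $\Gamma\subseteq\Omega\times\N^{\N}$ be the closed set
without Borel selection given by (D3). Writing $\Gamma$ as the set of branches of
a tree on $\N\times\N$, we obtain a continuous map $\omega\mapsto T(\omega)$ such
that $\Gamma_{\omega}$ is the set of infinite branches of $T(\omega)$. All sections
of the Borel random set $C_{\omega}=K\setminus\{p_{T(\omega)}\}$ are evenly convex.
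If statement 2 held, there would be a Borel map $z:\Omega\rightarrow E'$ such that
$z(\omega)$ separates $p_{T(\omega)}$ from $C_{\omega}$. Since $0\in C_{\omega}$, we
can normalize it by $\langle p_{T(\omega)},z(\omega)\rangle=2$. The Borel set
\begin{equation*}
\{(\omega,w)\mid w\in W_{T(\omega)},\ \iota^{\ast}z_{T(\omega),w}=\iota^{\ast}z(\omega)\}
\end{equation*}
has compact sections, which are nonempty by (K3). Let $w(\omega)$ be a Borel
selection, as given by (D3). Injectivity of $\iota^{\ast}$ yields
$z_{T(\omega),w(\omega)}=z(\omega)\in E'$, so $|w(\omega)|=1$ by (K2). The branch
determined by $w(\omega)$ is then a Borel selection of $\Gamma$, a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary \ref{aggregate}]
By Lemmas \ref{hull}, \ref{defect} and \ref{exchange}, the projection of the
relevant defect set is analytic and null under every $\PP\in\mathcal{P}$. By (D4)
and (D5) it is contained in a Borel set that is null under every
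$\PP\in\mathcal{P}$. Let $\Omega'$ be the complement of that set. Apply Theorem
\ref{systems} with parameter $(\omega,x)\in\Omega'\times E$ to the inequalities
$\langle\xi-x,z\rangle<0$. In item 1, $\xi$ ranges over $C_{\omega}$, and we set
$s=0$ on $C$. In items 2 and 3, $\xi$ ranges over $\{\pi_{\omega}<c\}$, where $c$ is
the right side of the asserted relation, and we conclude by (\ref{rsep}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{hedge}]
\emph{Step 1: polar sets.} For analytic $A\subseteq\Omega_{t+1}$ put
\begin{equation*}
A^{\flat}:=\{\omega\in\Omega_{t}\mid Q(A_{\omega})>0\text{ for some }Q\in\mathcal{P}_{t}(\omega)\}.
\end{equation*}
By (D4) this set is analytic, jointly in any additional parameter on which $A$
depends analytically. By (D2), $\mathcal{P}_{t}$ has a universally measurable
selection that charges $A_{\omega}$ at every $\omega\in A^{\flat}$. Fubini's theorem
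now shows that $A$ is polar if and only if $A^{\flat}$ is polar. Iterating down to
$\Omega_{0}$, where polar means empty, we see that being polar is a property to
which (D5) applies. Hence every analytic polar set is contained in a Borel polar
set.

\medskip\noindent\emph{Step 2: insufficient capitals.} We define backwards analytic
sets $L_{t}\subseteq\Omega_{t}\times\R$ whose sections are lower subsets of $\R$,
beginning with
\begin{equation*}
L_{n}:=\{(\omega,v)\mid v<f(\omega)\}.
\end{equation*}
Suppose that $L_{t+1}$ is given, and write
$\Delta(\omega,\omega')=S_{t+1}(\omega,\omega')-S_{t}(\omega)$. Call $z\in E^{\ast}$
\emph{safe} at $(\omega,v)\in\Omega_{t}\times\R$ if
\begin{equation}
\{\omega'\in\Omega_{1}\mid(\omega,\omega',v+\langle\Delta(\omega,\omega'),z\rangle)\in L_{t+1}\}
\label{bad}
\end{equation}
is null under every $Q\in\mathcal{P}_{t}(\omega)$. Let $L_{t}$ be the set of
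$(\omega,v)$ at which no $z$ is safe. Its sections are lower sets.

Let $\mathcal{N}(\omega)$ be the set of probabilities $\nu(d\omega',dy)$ on
$\Omega_{1}\times\R$ such that $\nu((L_{t+1})_{\omega})=1$, the function
$\Vert\Delta(\omega,\omega')\Vert+|y|$ is $\nu$-integrable, and the first marginal of
$\nu$ is at most $kQ$ for some $k\in\N$ and $Q\in\mathcal{P}_{t}(\omega)$. By (D4),
$\mathcal{N}$ has an analytic graph.

\emph{Claim:} $z$ is safe at $(\omega,v)$ if and only if
\begin{equation}
\Big\langle-\int\Delta(\omega,\omega')\,d\nu,\ z\Big\rangle<v-\int y\,d\nu
\quad\text{for all }\nu\in\mathcal{N}(\omega).
\label{linear}
\end{equation}
Let $z$ be safe and $\nu\in\mathcal{N}(\omega)$. Then, $\nu$-a.s., the lower set
$(L_{t+1})_{(\omega,\omega')}$ contains $y$ and does not contain
$v+\langle\Delta,z\rangle$. So $y<v+\langle\Delta,z\rangle$, and we integrate. If
$z$ is not safe, some $Q\in\mathcal{P}_{t}(\omega)$ charges a Borel subset of
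(\ref{bad}) on which $\Delta(\omega,\cdot)$ is bounded. Condition $Q$ on that subset
and let $\nu$ be the law of $(\omega',v+\langle\Delta,z\rangle)$. Then
$\nu\in\mathcal{N}(\omega)$ and the two sides of (\ref{linear}) are equal. This
proves the claim.

The integrals in (\ref{linear}) are Borel functions of $(\omega,\nu)$, the first
one being a Bochner integral in a separable space. So Theorem \ref{systems} applies
with $\theta=(\omega,v)$. It shows that $L_{t}$ is analytic, and that on every Borel
set disjoint from $L_{t}$ a safe $z$ can be chosen in a Borel way.

\medskip\noindent\emph{Step 3: $v_{0}\notin L_{0}$.} Let $H$ be the given strategy
and $V$ its wealth. We show backwards that
\begin{equation*}
B_{t}:=\{\omega\in\Omega_{t}\mid(\omega,V_{t}(\omega))\in L_{t}\}
\end{equation*}
is polar. For $t=n$ this is the hypothesis. Suppose that the universally measurable
set $B_{t}$ is not polar. Then it contains a nonpolar Borel set $B$ on which $V_{t}$
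and $H_{t}$ are Borel. The set $A:=B_{t+1}\cap(B\times\Omega_{1})$ is analytic. For
$\omega\in B$ the position $H_{t}(\omega)$ is not safe at $(\omega,V_{t}(\omega))$,
so $A^{\flat}=B$. By Step 1, $B_{t+1}$ is not polar. This completes the induction,
and $B_{0}$ is empty.

\medskip\noindent\emph{Step 4: the Borel strategy.} Suppose that Borel maps
$\bar H_{0},\dots,\bar H_{t-1}$ have been chosen, with wealth $\bar V_{t}$, so that
the analytic set
$\bar B_{t}:=\{\omega\mid(\omega,\bar V_{t}(\omega))\in L_{t}\}$ is polar. For $t=0$
this holds by Step 3. By Step 1 there is a Borel polar set $B\supseteq\bar B_{t}$.
The graph of $\bar V_{t}$ over $\Omega_{t}\setminus B$ is a Borel set disjoint from
$L_{t}$. So Step 2 gives a Borel map $\bar H_{t}$ that is safe at
$(\omega,\bar V_{t}(\omega))$ for every $\omega\notin B$; we put $\bar H_{t}=0$ on
$B$. Then $(\bar B_{t+1})^{\flat}\subseteq B$, and $\bar B_{t+1}$ is polar. At the
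final date, $\bar B_{n}=\{\bar V_{n}<f\}$ is polar.
\end{proof}

\section{Appendix}

The numbers in brackets refer to \cite{Ke}. All spaces are standard Borel. A
\emph{selection} of a subset of a product is a function, defined on its first
projection, whose graph is contained in the set.

\begin{description}
\item[(D1)] (Novikov, [28.5].) If an analytic set is covered by countably many
coanalytic sets $J_{m}$, then it is covered by pairwise disjoint Borel sets
$B_{m}\subseteq J_{m}$. This is Novikov's separation theorem applied to the
analytic set and the complements of the $J_{m}$.

\item[(D2)] (Lusin, Jankov--von Neumann, [21.10], [18.1].) Analytic sets are
universally measurable, and every analytic subset of a product has a universally
measurable selection. Under a given probability such a selection agrees a.s.\ with
a Borel map.

\item[(D3)] ([18.18], [18.17].) A Borel subset of $\Omega\times\Xi$, with $\Xi$
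Polish, has a Borel selection if its sections are nonempty and compact. There is a
closed subset of $\N^{\N}\times\N^{\N}$ with nonempty sections and no Borel
selection.

\item[(D4)] ([29.26].) If $A\subseteq\Theta\times\Omega$ is analytic and $c\in\R$,
then the set of pairs $(\theta,Q)$, with $Q$ a probability on $\Omega$ and
$Q(A_{\theta})>c$, is analytic.

\item[(D5)] (First reflection theorem, [35.10].) Let $\mathcal{I}$ be a family of
subsets of $\Omega$ such that $\{\theta\mid A_{\theta}\in\mathcal{I}\}$ is coanalytic
for every $\Theta$ and every analytic $A\subseteq\Theta\times\Omega$. Then each
analytic member of $\mathcal{I}$ is contained in a Borel member of $\mathcal{I}$.

\item[(D6)] ([27.1].) A \emph{tree} on $\N$ is a set of finite sequences of natural
numbers that is closed under initial segments. The trees form a closed subset
$\mathrm{Tr}$ of the Cantor space $2^{\N^{<\N}}$. A tree is \emph{ill-founded} if it
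has an infinite branch, and \emph{well-founded} otherwise. The set of well-founded
trees is coanalytic and not analytic. Every coanalytic subset of a zero dimensional
Polish space is its preimage under a continuous map.

\item[(D7)] (Kond\^o, [36.14], [38.7].) Every $\Sig$ subset of a product has a
selection with $\Sig$ graph. The preimages of Borel sets under such a selection are
$\Sig$. By the isomorphism theorem for measures [17.41], \MS{} is equivalent to the
measurability of all $\Sig$ sets under every probability on a standard Borel space,
and also to their measurability under the coin tossing measure on $2^{\N}$. The
same holds for \MD{} and $\Del$ sets.
\end{description}

\end{document}
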